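# A Short Proof of the Learning Rates of Multi-pass Stochastic Gradient Descent with Convex Loss Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Lei, Hu and Tang (2021) established high-probability learning rates, both capacity-independent and capacity-dependent, for multi-pass stochastic gradient descent (SGD) with convex losses that need be neither Lipschitz nor smooth. We prove both of their main theorems by one short argument. We keep their assumptions, stepsizes, stopping times and exponents, and reduce their factor $\log^{3/2}(n/\delta)$ to $\log(3/\delta)$. Measuring the iterates with a Lipschitz envelope of the loss reduces the analysis of SGD to one application of the Azuma–Hoeffding inequality. A two-point comparison with Gaussian densities bounds the estimation error over the whole hypothesis space by a determinant. No theorem on empirical processes is used.

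**Keywords:** Stochastic gradient descent, learning theory, generalization bound, contraction principle

## 1. Introduction

### 1.1 Background

When SGD passes several times over a sample, it minimizes the empirical risk, and only early stopping keeps it from overfitting. A learning rate therefore requires control of three quantities: the norm of the iterates, the optimization error and the estimation error. These depend on one another. The two errors grow with the norm, and the norm can grow when the iterates fit the sample too well.

For least squares, integral operators resolve this dependence (Lin and Rosasco, 2017). General convex losses were treated by Lei, Hu and Tang (2021), cited below as LHT. Their proof starts from a crude norm bound and refines it by a martingale variance analysis. It then runs an induction based on polynomial inequalities, and bounds the optimization error with a second, truncated martingale. The last two steps are done once for each main theorem. The capacity-dependent theorem also relies on a uniform Bernstein inequality quoted from Wu et al. (2007).

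### 1.2 Main Contributions

We derive Theorems 4 and 8 of LHT from two inequalities that are proved independently of each other.

- The first concerns SGD on a fixed sample (Lemma 4). It bounds the norm and the optimization error together, and needs no preliminary norm bound, variance estimate or truncation.
- The second concerns the sample alone (Lemma 8). It holds for all hypotheses at once, with a quadratic penalty on the norm. Its proof needs no chaining, peeling or Talagrand inequality.

Substituting the second into the first gives a linear inequality for the largest squared norm, and the rates follow. The capacity-independent theorem is a special case of the same computation. The only tail bounds used are Markov's inequality and the maximal Azuma–Hoeffding inequality.

**Organization of the paper.** Section 2 states the results and Section 3 discusses earlier work. Section 4 treats SGD and Section 5 treats the sample. Section 6 combines the two, and Section 7 concludes.

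## 2. Problem Formulation and Main Results

We work in the setting of LHT. The examples $z_i=(x_i,y_i)$, $i\le n$, are independent with law $\rho$ on $\mathcal Z=\mathcal X\times\mathcal Y$, where $\mathcal Y\subseteq[-b,b]$. We write $Pg=\int g\,d\rho$ and $P_ng=n^{-1}\sum_i g(z_i)$. The loss $\ell:\mathbb R\times\mathcal Y\to[0,\infty)$ is convex in its first argument, with a chosen subgradient $\ell'$. The population and empirical risks are
$$\mathcal E(h)=P\ell(h(x),y),\qquad \mathcal E_{\mathbf z}(h)=P_n\ell(h(x),y),$$
and $h_\rho$ minimizes $\mathcal E$ over all measurable functions.

Let $\mathcal W$ be a reproducing kernel Hilbert space with feature map $\Phi$ and $\kappa=\sup_x\|\Phi(x)\|<\infty$. We adopt the usual conventions that $\mathcal W$ is separable and all maps are measurable. For $w\in\mathcal W$ put $h_w(x)=\langle w,\Phi(x)\rangle$ and $f(w,z)=\ell(h_w(x),y)$, and abbreviate $\mathcal E(h_w),\mathcal E_{\mathbf z}(h_w)$ to $\mathcal E(w),\mathcal E_{\mathbf z}(w)$.

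SGD starts at $w_1=0$, draws independent uniform indices $j_t\in\{1,\dots,n\}$, and uses stepsizes $\eta_t>0$:
$$w_{t+1}=w_t-\eta_t\,\ell'(h_{w_t}(x_{j_t}),y_{j_t})\,\Phi(x_{j_t}).\tag{2.1}$$
Its output after $T$ steps is $\hat h_{\bar w_T}$, where
$$S=\sum_{t=1}^T\eta_t,\qquad \bar w_T=\frac1S\sum_{t=1}^T\eta_tw_t,$$
and the hat denotes pointwise clipping, $\hat a=\min\{b,\max\{-b,a\}\}$.

**Assumption 1** *There are $\widetilde A,\widetilde B\ge0$ with $|\ell'(a,y)|^2\le\widetilde A\ell(a,y)+\widetilde B$ for all $a,y$. We put $A=\kappa^2\widetilde A$ and $B=\kappa^2\widetilde B$.*

**Assumption 2** *There are $\alpha\in(0,1]$ and $c_\alpha>0$ such that, for each $\lambda>0$, the minimizer $w_\lambda$ of $\mathcal E(w)+\lambda\|w\|^2$ satisfies*
$$\mathcal E(w_\lambda)-\mathcal E(h_\rho)+\lambda\|w_\lambda\|^2\le c_\alpha\lambda^\alpha .$$

**Assumption 3** *For all $a,y$ we have $\ell(\hat a,y)\le\ell(a,y)$.*

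As in LHT, we fix throughout $q\in[1,2]$ and $c_q\ge0$ with
$$\ell(a,y)\le c_q(|a|^q+1)\quad\text{for all }a,y.\tag{2.2}$$
By Assumption 3 and minimality, $\hat h_\rho$ and $h_\rho$ have the same loss almost surely. We therefore take $|h_\rho|\le b$.

The letter $C$ denotes a constant that may change from line to line. It depends only on $b$, $\kappa$, the constants in the hypotheses (including those implicit in $\asymp$) and the stepsize sequence. It never depends on $n$, $T$, $\delta$ or the sample.

### 2.1 Capacity-independent Learning Rates

**Theorem 1** *Let Assumptions 1–3 hold, and let $\eta_t=\eta_1t^{-\theta}$ with $\theta\in(1/2,1)$ and $A\eta_1\le2$. Let $T\asymp n^{\frac1{(1+\alpha)(1-\theta)}}$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$\mathcal E(\hat h_{\bar w_T})-\mathcal E(h_\rho)\le Cn^{-\frac\alpha{1+\alpha}}\log(3/\delta).$$

### 2.2 Capacity-dependent Learning Rates

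Let $\mathcal N(\epsilon;x_1,\dots,x_m)$ be the least number of balls of radius $\epsilon$, in the norm $(m^{-1}\sum_i v_i^2)^{1/2}$ on $\mathbb R^m$, that cover $\{(h_w(x_i))_{i\le m}:\|w\|\le1\}$.

**Assumption 4** *There are $\zeta\in(0,2)$ and $c_\zeta>0$ such that $\mathbb E\log\mathcal N(\epsilon;x_1,\dots,x_m)\le c_\zeta\epsilon^{-\zeta}$ for every $\epsilon>0$ and every sample size $m$.*

**Assumption 5** *There are $\beta\in(0,1]$ and $c_\beta>0$ such that every $h:\mathcal X\to[-b,b]$ satisfies*
$$P\big(\ell(h(x),y)-\ell(h_\rho(x),y)\big)^2\le c_\beta\big(\mathcal E(h)-\mathcal E(h_\rho)\big)^\beta .$$

To state the exponents, define
$$\nu=4-2\beta+\beta\zeta,\qquad D_1=\alpha\nu+(1-\alpha)\zeta,\qquad D_2=2\alpha+(1-\alpha)q.\tag{2.3}$$

**Theorem 2** *Let Assumptions 1–5 hold, let $\eta_t$ be as in Theorem 1, and let $\delta\in(0,1)$.*

*(a) If $D_1\ge D_2$ and $T\asymp n^{\frac2{D_1(1-\theta)}}$, then with probability at least $1-\delta$,*
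$$\mathcal E(\hat h_{\bar w_T})-\mathcal E(h_\rho)\le Cn^{-2\alpha/D_1}\log(3/\delta).$$

*(b) If $D_1<D_2$ and $T\asymp n^{\frac{2(\nu+D_2-D_1)}{\nu D_2(1-\theta)}}$, then with probability at least $1-\delta$,*
$$\mathcal E(\hat h_{\bar w_T})-\mathcal E(h_\rho)\le Cn^{-2\alpha/D_2}\log(3/\delta).$$

**Remark 3** Theorems 1 and 2 contain Theorems 4 and 8 of LHT, which assume $A\eta_1\le1$ and carry the factor $\log^{3/2}(n/\delta)$. The restriction $\theta<1$ is implicit in their choice of $T$. To recover their form of the exponents and of the case distinction, expand
$$\begin{aligned}D_1&=\zeta+4\alpha+\alpha\beta\zeta-\alpha\zeta-2\alpha\beta,\\ D_1-D_2&=(2\alpha+\alpha\beta\zeta+\zeta+\alpha q)-(\alpha\zeta+2\alpha\beta+q).\end{aligned}$$

## 3. Discussions

### 3.1 Related Work on Multi-pass SGD

The proof in LHT is the only earlier proof of both theorems that we know. It uses eleven lemmas and two intermediate theorems, besides the concentration inequalities in its appendix. We retain four of its ingredients:

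- the one-step inequality for self-bounding losses;
- the comparator $w_\lambda$;
- clipping as a way to bound the empirical risk of an iterate from below;
- the splitting of the comparator's loss in our Lemma 9, which follows their Lemma 26.

All four are proved here. Our Lemma 4 and a few lines of Section 6 replace their Lemmas 17, 19, 21, 22 and 27 and their Theorems 23 and 28. Section 5 replaces their remaining estimates, including the inequality quoted from Wu et al. (2007).

### 3.2 Related Work on the Norm of Iterates

Keeping the distance term in the regret inequality is a known way to control the iterates. Telgarsky (2022) uses it for stochastic methods, through a coupling with projected iterates. Paik et al. (2026) use it to compare deterministic gradient methods with explicit regularization. Martingale bounds that involve the very distances being estimated appear in Harvey et al. (2019) and Carmon and Hinder (2022).

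The envelope in Section 4 is the classical Pasch–Hausdorff envelope (Rockafellar and Wets, 1998). Here it makes the martingale increments linear in $\|w_t\|$, even for a loss of quadratic growth.

### 3.3 Related Work on Estimation Errors

Fast rates for clipped kernel estimators are usually obtained from Talagrand's inequality, chaining and peeling (Steinwart and Christmann, 2008, Chapter 7). Schölpple et al. (2026) adapt that method to self-regularized algorithms.

Our route is closer to Grünwald and Mehta (2019), who bound excess risks by Shtarkov integrals, and to the offset complexities of Liang et al. (2015). Lemma 6 was suggested by the theorem of Mourtada (2023) that the Gaussian Shtarkov integral decreases under contractions. Its proof adapts the two-point argument behind the Rademacher contraction principle (Ledoux and Talagrand, 1991).

The resulting determinant, and its estimation by eigenvalues, are familiar from Gaussian process regression (Kakade et al., 2005; Seeger et al., 2008). The link between entropy and eigenvalues in Lemma 7 is also known (Steinwart et al., 2009). So is the passage from a variance condition to an exponential moment in Lemma 8 (van Erven et al., 2015). We invoke none of these results.

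## 4. Complexity Control and Basic Idea

### 4.1 Basic Complexity Control

Let $M=c_q(b^q+1)$ and $L=(\widetilde AM+\widetilde B)^{1/2}$. On $[-b,b]$, the function $\ell(\cdot,y)$ is at most $M$ and, by Assumption 1, is $L$-Lipschitz. Define
$$\tilde\ell(a,y)=\inf_{v\in\mathbb R}\{\ell(v,y)+L|a-v|\}.$$
As an infimal convolution, $\tilde\ell(\cdot,y)$ is convex and $L$-Lipschitz on $\mathbb R$. Moreover,
$$\ell(\hat a,y)\le\tilde\ell(a,y)\le\ell(a,y).\tag{4.1}$$
The upper bound is the choice $v=a$. The lower bound holds because
$$\ell(v,y)+L|a-v|\ge\ell(\hat v,y)+L|\hat a-\hat v|\ge\ell(\hat a,y).$$

The envelope enters only the analysis; the algorithm is still (2.1). Put $\tilde f(w,z)=\tilde\ell(h_w(x),y)$. Given a comparator $u\in\mathcal W$, let
$$\Delta(w)=P_n\tilde f(w,\cdot)-\mathcal E_{\mathbf z}(u),\qquad R=\max_{t\le T}\|w_t\|.$$
The function $\Delta$ is convex.

**Lemma 4** *Let Assumptions 1 and 3 hold, with $A\eta_t\le2$ and $\sum_{t=1}^\infty\eta_t^2<\infty$. Fix the sample, $u\in\mathcal W$ and $\Lambda\ge1$. With probability at least $1-e^{-\Lambda}$ over the indices, for all $t\le T$,*
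$$\frac12\|w_{t+1}\|^2+2\sum_{k=1}^t\eta_k\Delta(w_k)\le\frac{R^2}8+C(1+\|u\|^2)\Lambda,\tag{4.2}$$
*where $C$ does not depend on $u$ or $\Lambda$.*

**Proof** Expand the square in (2.1), and use convexity and Assumption 1:
$$\|w_{k+1}-u\|^2\le\|w_k-u\|^2+2\eta_k\big(f(u,z_{j_k})-f(w_k,z_{j_k})\big)+\eta_k^2\big(Af(w_k,z_{j_k})+B\big).$$
The total coefficient of $f(w_k,z_{j_k})$ is $\eta_k(A\eta_k-2)\le0$. By (4.1) we may replace this quantity by $\tilde f(w_k,z_{j_k})$, which lies in $[0,M+L\kappa\|w_k\|]$. Summing over $k\le t$ gives
$$\|w_{t+1}-u\|^2+2\sum_{k=1}^t\eta_k\Delta(w_k)\le\|u\|^2+C(1+R)+\sum_{k=1}^t\xi_k,\tag{4.3}$$
where
$$\xi_k=2\eta_k\big(f(u,z_{j_k})-\tilde f(w_k,z_{j_k})+\Delta(w_k)\big)$$
is a martingale difference sequence.

Let $U=1+\|u\|^2$. By (2.2), $0\le f(u,\cdot)\le CU$. Hence $|\xi_k|\le d_k:=C\eta_k(U+\|w_k\|)$. The $d_k$ are predictable, and $\sum_{k\le T}d_k^2\le C_1(U^2+R^2)$ for a constant $C_1>0$. Apply Lemma A.1 with $s=1/(8C_1U)$. With probability at least $1-e^{-\Lambda}$, for all $t\le T$,
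$$\sum_{k=1}^t\xi_k\le\frac{U^2+R^2}{16U}+8C_1U\Lambda\le\frac{R^2}{16}+CU\Lambda .$$
Insert this in (4.3), and use $CR\le R^2/16+4C^2$ and $\frac12\|w_{t+1}\|^2\le\|w_{t+1}-u\|^2+\|u\|^2$. ∎

### 4.2 Error Decomposition

Let $g_w(z)=\ell(\hat h_w(x),y)-\ell(h_\rho(x),y)$. Then $|g_w|\le M$, and $Pg_w\ge0$ is the excess risk of $\hat h_w$. By (4.1),
$$\tfrac14Pg_w\le\big(\tfrac14Pg_w-P_ng_w\big)+\Delta(w)+\big(\mathcal E_{\mathbf z}(u)-\mathcal E_{\mathbf z}(h_\rho)\big).\tag{4.4}$$
Section 5 bounds the first and last terms on the right. We then use (4.4) twice. At the iterates it bounds $\Delta$ from below, so that (4.2) controls $R$. At their average it bounds the excess risk from above. The outcome is the following statement, in which $r$ is the target rate.

**Theorem 5** *Let Assumptions 1–3 hold, with $A\eta_t\le2$ and $\sum_{t=1}^\infty\eta_t^2<\infty$. Either let Assumptions 4 and 5 hold, or set $(\beta,\zeta)=(0,2)$. Suppose that $r\in(0,1]$ and $c_*\ge1$ satisfy*
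$$r^{-1/\alpha}\le c_*S,\qquad (r^{1-\beta}S)^{\zeta/2}\le c_*nr^{2-\beta},\qquad r^{-\frac{q(1-\alpha)}{2\alpha}}\le c_*nr.\tag{4.5}$$
*Then for each $\delta\in(0,1)$, with probability at least $1-\delta$, we have $Pg_{\bar w_T}\le Cr\log(3/\delta)$. The constant $C$ may depend on $c_*$ but not on $r$.*

We record two consequences of these hypotheses:
$$Pg_w^2\le c_\beta(Pg_w)^\beta,\qquad nr\ge nr^{2-\beta}\ge c_*^{-2}.\tag{4.6}$$
The first is Assumption 5; for $\beta=0$ it holds with $c_\beta=M^2$ and $0^0=1$. The second follows from the middle condition in (4.5), since $r^{1-\beta}S\ge r^{1-\beta-1/\alpha}/c_*\ge1/c_*$.

## 5. Analysis of Estimation Errors

### 5.1 Comparison with Gaussian Densities

Let $\Sigma=\mathbb E[\Phi(x)\otimes\Phi(x)]$. This positive operator has trace at most $\kappa^2$ and satisfies $\langle w,\Sigma w\rangle=Ph_w^2$. If $\mu_1\ge\mu_2\ge\dots$ are its eigenvalues, then $\det(I+a\Sigma)=\prod_k(1+a\mu_k)$.

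**Lemma 6** *Let $c\ge0$ and $\gamma>0$. Suppose that the functions $\chi_w:\mathcal Z\to[-\frac14,\frac14]$, $w\in\mathcal W$, satisfy*
$$4|\chi_w(z)-\chi_v(z)|\le c\,|h_w(x)-h_v(x)|\quad\text{for all }w,v,z.$$
*Then*
$$\mathbb E\sup_w\ e^{-\gamma\|w\|^2/2}\prod_{i=1}^n\big(1+\chi_w(z_i)-P\chi_w\big)\le\det\Big(I+\frac{nc^2}\gamma\Sigma\Big)^{1/2}.\tag{5.1}$$

**Proof** We replace the factors by Gaussian densities one at a time, and then integrate. Let $\varphi$ and $F$ be the standard normal density and distribution function. The inverse $F^{-1}$ is $4$-Lipschitz on $[\frac14,\frac34]$, because it maps this interval into $[-0.7,0.7]$, where $\varphi>\frac14$.

*One factor.* Let $Q:\mathcal W\to[0,\infty)$ be bounded and continuous. Put $p_w=\frac12+\chi_w(z)$ and $a_w=ch_w(x)$. For fixed $z,w,v$ there is a half-line $H$ with
$$\int_H\varphi(t-a_w)\,dt=p_w,\qquad\int_H\varphi(t-a_v)\,dt\le p_v .$$
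Indeed, if $a_w\le a_v$, take $H=(-\infty,a_w+F^{-1}(p_w)]$; otherwise take its reflection about $a_w$. The second integral is then $F(F^{-1}(p_w)-|a_w-a_v|)$. This is at most $p_v$ because $|a_w-a_v|\ge4|p_w-p_v|$.

Integrating separately over $H$ and its complement gives
$$Q(w)p_w+Q(v)(1-p_v)\le\int_{\mathbb R}\sup_{w'}Q(w')\varphi(t-a_{w'})\,dt .$$
Since $1+\chi_w(z)-P\chi_w=p_w+P(1-p_w)$, it follows that
$$\begin{aligned}\mathbb E_z\sup_wQ(w)\big(1+\chi_w(z)-P\chi_w\big)&\le\mathbb E_z\Big[\sup_wQ(w)p_w+\sup_vQ(v)(1-p_v)\Big]\\&\le\mathbb E_z\int_{\mathbb R}\sup_wQ(w)\varphi(t-ch_w(x))\,dt.\end{aligned}\tag{5.2}$$

*All factors.* Apply (5.2) to $z_1,\dots,z_n$ in turn. Each time, hold all other variables fixed and let $Q$ be the product of all other factors. By Tonelli's theorem, the left side of (5.1) is at most
$$\mathbb E\int_{\mathbb R^n}(2\pi)^{-n/2}\exp\Big(-\frac12\min_w\big\{\gamma\|w\|^2+\|\mathbf t-Xw\|^2\big\}\Big)d\mathbf t,$$
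where $Xw=(ch_w(x_i))_{i\le n}$. This ridge regression problem has minimum value $\mathbf t^\top(I+XX^*/\gamma)^{-1}\mathbf t$. The Gaussian integral therefore equals
$$\det(I+XX^*/\gamma)^{1/2}=\det\Big(I+a\sum_{i=1}^n\Phi(x_i)\otimes\Phi(x_i)\Big)^{1/2},\qquad a=c^2/\gamma .$$

*The expectation.* If $V-I$ and $N$ are positive trace-class operators, then
$$\det(V+N)=\det V\cdot\det(I+V^{-1/2}NV^{-1/2})\ge\det V\cdot\big(1+\operatorname{tr}(V^{-1}N)\big),$$
with equality when $N$ has rank at most one. The last expression is affine in $N$, so
$$\mathbb E_x\det\big(V+a\Phi(x)\otimes\Phi(x)\big)\le\det(V+a\Sigma).$$
Move the expectation inside the square root by Jensen's inequality, and apply this bound to $x_1,\dots,x_n$ in turn. This gives (5.1). ∎

**Lemma 7** *Let Assumption 4 hold, or let $\zeta=2$. Then $\log\det(I+a\Sigma)\le Ca^{\zeta/2}$ for all $a\ge0$.*

**Proof** For $\zeta=2$, use $\sum_k\log(1+a\mu_k)\le a\kappa^2$.

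Otherwise, fix $k$ with $\mu_k>0$. Choose a maximal $\frac12$-separated set in the unit ball of the span of the first $k$ eigenvectors. By comparison of volumes it has at least $2^k$ points. The corresponding functions are $\frac12\sqrt{\mu_k}$-separated in $L^2(\rho)$.

By the law of large numbers, with probability tending to one as $m\to\infty$, all their empirical distances exceed $\frac25\sqrt{\mu_k}$. In that event $\mathcal N(\sqrt{\mu_k}/5;x_1,\dots,x_m)\ge2^k$. Assumption 4 thus gives $k\log2\le c_\zeta(25/\mu_k)^{\zeta/2}$, that is, $\mu_k\le Ck^{-2/\zeta}$. Consequently
$$\sum_k\log(1+a\mu_k)\le\int_0^\infty\log(1+Cat^{-2/\zeta})\,dt=a^{\zeta/2}\int_0^\infty\log(1+Ct^{-2/\zeta})\,dt .$$
The last integral is finite because $\zeta<2$. ∎

### 5.2 Estimation of the Sample Terms

In this subsection the hypotheses of Theorem 5 hold and $\Lambda\ge1$.

**Lemma 8** *With probability at least $1-e^{-\Lambda}$, for all $w\in\mathcal W$,*
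$$\tfrac14Pg_w-P_ng_w\le\frac{\|w\|^2}{16S}+Cr\Lambda .$$

**Proof** Let $G_w=g_w+r$. Then $|G_w|\le M+1$ and $PG_w\ge r$. By (4.6) and $r^2\le r^\beta$,
$$PG_w^2\le2(c_\beta+1)(PG_w)^\beta\le2(c_\beta+1)r^{\beta-1}PG_w .$$
Set $s=r^{1-\beta}/(5(M+c_\beta+1))$, so that $|sG_w|\le\frac15$ and $sPG_w^2\le\frac12PG_w$.

Put $\chi_w=e^{-sG_w}-1$. We have $e^{1/5}\le\frac54$ and $|g_w(z)-g_v(z)|\le L|h_w(x)-h_v(x)|$. Hence Lemma 6 applies with $c=5sL$.

Let $m_w=-P\chi_w\le\frac14$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ gives
$$m_w\ge sPG_w-s^2PG_w^2\ge\tfrac s2PG_w\ge0 .$$
Since $1+\frac45m\ge e^{m/2}$ for $m\in[0,1]$, we obtain
$$1+\chi_w-P\chi_w=e^{-sG_w}+m_w\ge e^{-sG_w}\big(1+\tfrac45m_w\big)\ge\exp\big(s(\tfrac14PG_w-G_w)\big).$$

Apply (5.1) with $\gamma=sn/(8S)$, followed by Markov's inequality. With probability at least $1-e^{-\Lambda}$, for all $w$,
$$sn\Big(\tfrac14PG_w-P_nG_w-\frac{\|w\|^2}{16S}\Big)\le\tfrac12\log\det(I+200L^2sS\,\Sigma)+\Lambda .$$
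By Lemma 7, the right side is at most $C(r^{1-\beta}S)^{\zeta/2}+\Lambda$. By (4.5) and (4.6), this is at most $Cnr^{2-\beta}\Lambda$. Divide by $sn$ and recall that $G_w=g_w+r$. ∎

From now on the comparator is the deterministic vector $u=w_\lambda$ with $\lambda=r^{1/\alpha}$. Assumption 2 gives $\mathcal E(u)-\mathcal E(h_\rho)\le c_\alpha r$ and $\|u\|^2\le c_\alpha r^{1-1/\alpha}$. As $r^{1-1/\alpha}\ge1$, the first and third conditions in (4.5) yield
$$1+\|u\|^2\le CSr,\qquad 1+\|u\|^q\le Cnr.\tag{5.3}$$

**Lemma 9** *With probability at least $1-e^{-\Lambda}$, we have $\mathcal E_{\mathbf z}(u)-\mathcal E_{\mathbf z}(h_\rho)\le Cr\Lambda$.*

**Proof** Write $\psi(z)=f(u,z)-\ell(h_\rho(x),y)$ as $g_u+\omega$, where $\omega(z)=f(u,z)-\ell(\hat h_u(x),y)$. By Assumption 3, (2.2) and (5.3), we have $0\le\omega\le Cnr$. The means $Pg_u$ and $P\omega$ are nonnegative, and their sum is $P\psi\le c_\alpha r$.

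By (4.6), it follows that $|\psi|\le C_2nr$ for a constant $C_2>0$, and
$$P\psi^2\le2Pg_u^2+2P\omega^2\le Cr^\beta+Cnr^2\le Cnr^2 .$$
Using $e^t\le1+t+t^2$ again, we get $P\exp(\psi/(C_2nr))\le1+C/n$. By independence, $\mathbb E\exp(P_n\psi/(C_2r))\le e^C$. Markov's inequality finishes the proof. ∎

## 6. Capacity-independent and Capacity-dependent Analysis

Assume the hypotheses of Theorem 5 and let $\Lambda=\log(3/\delta)$. The conclusions of Lemmas 4, 8 and 9 hold together with probability at least $1-\delta$, and we work on that event. By (4.4),
$$0\le\tfrac14Pg_w\le\Delta(w)+\frac{\|w\|^2}{16S}+Cr\Lambda\qquad\text{for all }w\in\mathcal W.\tag{6.1}$$
By (4.2) and (5.3),
$$\frac12\|w_{t+1}\|^2+2\sum_{k=1}^t\eta_k\Delta(w_k)\le\frac{R^2}8+CSr\Lambda\qquad\text{for all }t\le T.\tag{6.2}$$

### 6.1 Estimation of Norm and Optimization Errors

Applying (6.1) at each iterate gives $-2\sum_{k\le t}\eta_k\Delta(w_k)\le R^2/8+CSr\Lambda$. Insert this in (6.2) and maximize over $t$. Since $w_1=0$, we get $R^2/2\le R^2/4+CSr\Lambda$. Hence
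$$\|\bar w_T\|^2\le R^2\le CSr\Lambda.\tag{6.3}$$
Now take $t=T$ in (6.2). Convexity of $\Delta$ gives
$$\Delta(\bar w_T)\le\frac1S\sum_{k=1}^T\eta_k\Delta(w_k)\le Cr\Lambda.\tag{6.4}$$

### 6.2 Estimation of Learning Rates

**Proof of Theorem 5** Take $w=\bar w_T$ in (6.1), and use (6.3) and (6.4). ∎

**Proof of Theorems 1 and 2** For Theorem 1, set $(\beta,\zeta)=(0,2)$ in (2.3). Then $D_1=2+2\alpha\ge D_2$, and the stopping time and rate are those of Theorem 2(a). In all three cases we may therefore put
$$D=\max\{D_1,D_2\},\qquad r=n^{-2\alpha/D},\qquad\tau=\frac2D\Big(1+\frac{D-D_1}\nu\Big).$$
The claimed rate is $r$, and $S\asymp T^{1-\theta}\asymp n^\tau$. The stepsizes are square-summable because $\theta>1/2$. It remains to check (4.5) with $c_*$ independent of $n$.

The first condition holds because $r^{-1/\alpha}=n^{2/D}\le n^\tau$.

The second can be written as $S^{\zeta/2}r^{-(\nu-\zeta)/2}\le c_*n$. Up to a constant factor, its left side is $n$ raised to the power
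$$\frac{\zeta\tau}2+\frac{\alpha(\nu-\zeta)}D=\frac1D\Big(D_1+\frac\zeta\nu(D-D_1)\Big).$$
This is at most $1$, since $\zeta\le2\le\nu$.

The third can be written as $r^{-D_2/(2\alpha)}\le c_*n$, and holds because $D_2\le D$. Theorem 5 now gives both theorems. ∎

## 7. Conclusions

Both main theorems of LHT follow from the two inequalities (6.1) and (6.2). The first comes from a comparison with a Gaussian integral, and the second from the usual SGD recursion applied to a Lipschitz envelope. The argument removes the logarithmic factor in $n$ and covers every square-summable stepsize sequence with $A\eta_t\le2$. Like the original results, it concerns the averaged iterate and $\alpha\le1$.

## Appendix A. Concentration Inequalities

We use the following standard maximal form of the Azuma–Hoeffding inequality.

**Lemma A.1** *Let $(\xi_k)$ be a martingale difference sequence for a filtration $(\mathcal F_k)$. Suppose that $|\xi_k|\le d_k$, where $d_k$ is $\mathcal F_{k-1}$-measurable. For fixed $s,\Lambda>0$, with probability at least $1-e^{-\Lambda}$,*
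$$\sum_{k=1}^t\xi_k\le\frac s2\sum_{k=1}^td_k^2+\frac\Lambda s\qquad\text{for all }t.$$

**Proof** By convexity, $\mathbb E[e^{s\xi_k}\mid\mathcal F_{k-1}]\le\cosh(sd_k)\le e^{s^2d_k^2/2}$. Thus $\exp\sum_{k\le t}(s\xi_k-s^2d_k^2/2)$ is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, the probability that it ever exceeds $e^\Lambda$ is at most $e^{-\Lambda}$. ∎
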